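# One Private List of Frequent Patterns for Every k: Tight Bounds, and Why Counts Alone Fall Short

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhaskar, Laxman, Smith and Thakurta release the top k of N patterns in n records, with their counts, under ε-differential privacy. We ask how accurate one list can be if every prefix must be a useful top-k answer.

For ε ≤ 1 and n ≤ exp(√N), we give an inefficient algorithm with selection error O(k ln(eN/k)/ε) and count error O((k + ln n)/ε), for all k at once. When records are unrestricted, n is also large, and the list length and tolerances are at most √n, we characterize the achievable nondecreasing error profiles up to constants. Under these conditions, an algorithm that sees only the counts must pay Ω(1/η_k) in privacy for precision η_k at each position k, and these costs add up. An algorithm that sees the records pays this sum over only the first ln n positions, plus the cost of the hardest single prefix.

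## 1. Top-k Frequent Pattern Mining (FPM)

**Notation.**

- U is a universe of N ≥ 2 patterns.
- T is a data set of n ≥ 3 records. A record is the vector in {0,1}^U that marks the patterns it contains.
- c = c(T) is the sum of the records, and q_k is its k-th largest entry.
- Errors are measured in counts. Divide by n to get frequencies.
- ‖·‖ is the maximum norm. All implied constants are absolute.

For a given k and failure probability ρ, Bhaskar et al. [BLST10] achieve selection error γ = O(k ln(N/ρ)/ε) and count error η = O(k ln(k/ρ)/ε).

Call an algorithm **count-based** if its output distribution depends on T only through c(T). Both algorithms of [BLST10] are count-based.

## 2. Need for one list that serves every k

- [BLST10] point to private ranking as an application. Different readers of a ranking stop at different depths.
- Calibrating the noise to a long list makes its first entry as noisy as its last.
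- Sharing the budget evenly among k = 1, 2, 4, …, K loses a factor log K.

Privacy costs are usually added up when δ = 0, so some loss looks unavoidable. The reason is that, once the noise is known, one can invent a record that lines up with it at every scale. However, the data set contains only n records, and at large scales it is unlikely that any of them lines up with the noise. An algorithm can check this if it sees the records.

## 3. This work

- **Algorithm (Theorems 1 and 2).** For ε ≤ 1 and n ≤ exp(√N), one ε-private list has selection error O(k ln(eN/k)/ε) at every k. Its count errors are O(η_k) for any nondecreasing sequence with

$$\max_k \frac{k}{\eta_k}+\sum_{k\le \ln n}\frac1{\eta_k}\le\varepsilon .$$

- **Lower bound (Theorem 3).** Both guarantees are optimal up to constants. For count-based algorithms, the sum of 1/γ_k + 1/η_k over the *whole* list must be O(ε), where γ_k is the selection error at depth k.

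The algorithm applies to every pattern class, including itemsets, but it is not efficient. The lower bounds assume that n is large, that the list length and tolerances are at most √n, and that every vector in {0,1}^U is a possible record, as in frequent item mining.

**Example.** Let ε = 1 and N = ⌊n^{1/3}⌋, and list all patterns. Ask for γ_k = A·k ln(eN/k) and η_k = B·k, where 1 ≤ A, B ≤ n^{1/6}.

| Algorithms | Best A | Best B |
|---|---|---|
| Count-based | Ω(log log n) | Ω(log n) |
| Arbitrary | Θ(1) | Θ(log log n) |

## 4. Differential privacy

Let dist(T,T′) be the number of positions in which two data sets of size n differ. An algorithm is ε-differentially private [DMNS06] if the probability of any event changes by a factor of at most e^ε when dist(T,T′) = 1.

We use two standard facts. At distance d the factor is at most e^{εd}. Privacy parameters add under adaptive composition.

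## 5. Related work

- **Top-k selection.** The later algorithms of [DR19, GJMR22, CLNSS23] are also count-based and take k as input.
  - The closest is the joint mechanism of [GJMR22]. It returns an ordered list with the same error bound, O(k ln N/ε), at all k positions.
  - Lower bounds for a single k come from packing [HT10] and fingerprinting [SU17].
- **Counting queries.** The optimal uniform error for k queries is Θ(k/ε) [HT10, SU16].
  - Adding privacy parameters is optimal for black-box composition with δ = 0 [KOV15]. We avoid this by changing the joint output distribution.
  - For data sets of unbounded size, one may assume that the noise is independent of the data [BDKT12]. Our results show that this can cost an unbounded factor when n is bounded.
  - The query-release bounds of [Fit26, Zou26] concern a different regime. Measured in counts, they grow like √n and depend on the record domain.
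- **Borrowed ideas.**
  - The distance-penalized maximum of likelihoods in Section 7 is the envelope of Fitzsimons [Fit26]; see also [BCSZ18].
  - Testing stability only against deletion of existing records appears in [GKKMMZ23].
  - The shrinking correction rounds follow [GKM21] and use the exponential mechanism [MT07].
  - Guessing parameters and then amplifying is in the spirit of [LT19].
  - The tilted prior in our lower bound is in the spirit of [SU17].

The main new ingredients are a composition lemma for a bounded number of records (Lemma 1) and a decoy argument that shows its ln n threshold is necessary (Section 11).

## 6. Approximate utility for ranked lists

The output is an ordered list of K ≤ N distinct patterns, each with a reported count. Following [BLST10], its prefix of length k is **(γ,η)-useful** if it has three properties.

- *(Soundness)* Each of its patterns has count at least q_k − γ.
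- *(Completeness)* It includes all patterns of count above q_k + γ.
- *(Precision)* Each of its reported counts is off by at most η.

A **profile** is a pair of nondecreasing sequences (γ_k), (η_k), indexed by k ≤ K. A list **meets** the profile if prefix k is (γ_k,η_k)-useful for every k. Sums and maxima over k are always restricted to k ≤ K.

Changing D records moves every c_u and every q_k by at most D. A (γ,η)-useful prefix therefore remains (γ+2D, η+D)-useful.

## 7. Record screening-based algorithm

A **procedure** maps a real vector c ∈ ℝ^U to a random transcript y = (y_1,…,y_r) in r stages. Each stage has a positive conditional density or mass function. Its output space may depend on earlier outputs, but not on c.

For a group of consecutive stages with conditional density p, define two quantities, each in the worst case over c and earlier outputs.

- The **spread** at radius d is ln ∫ sup_{‖v‖≤d} p(y | c+v) dy.
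- The **curvature** is the least V such that |∂_v² ln p(y | c)| ≤ V‖v‖² for all y and v. The derivative is taken in c. If it does not exist, V = ∞.

Both are subadditive over stages. For spread, bound the supremum of a product by the product of the suprema, and integrate out the last stage first.

For a **cut** J ∈ {0,…,r}, let Γ_J(d) be the spread of the first J stages. Let f_J(y,c) be the conditional log-density of the remaining stages, and V_J their curvature. Empty groups contribute zero.

**Screen.** The inputs are:

- a procedure with density p;
- a set Good(T) of transcripts for each T;
- a number p_0 > 0 such that, for every T, the procedure run on c(T) lands in Good(T) with probability at least p_0;
- a parameter a > 0.

Put Λ = ln(4n(r+1)/p_0), and proceed as follows.

1. Call a cut J *flat* if V_J ≤ a²/Λ. For a flat cut, let
$$m_J(y,T)=\max_{x\in T}\,\bigl|\langle\nabla_c f_J(y,c(T)),\,x\rangle\bigr| .$$
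2. Call y *calm* for T if m_J(y,T) ≤ 2a for every flat cut.
3. Let w(y,T) = p(y | c(T)) if y is good and calm for T, and let w(y,T) = 0 otherwise.
4. On input T, output y with density proportional to
$$W(y,T)=\max_{T'}\ e^{-13a\,\mathrm{dist}(T,T')}\,w(y,T').$$

The maximum ranges over all data sets of size n, which makes the algorithm inefficient.

## 8. Details of the algorithm

### Two primitives

- **Draw(𝒞,m,b).** Each candidate in 𝒞 has a score of the form ±c_u + constant. Choose a set S ⊆ 𝒞 of size min(2m,|𝒞|), with probability proportional to exp(b · total score of S).
- **Read(u,b).** Output c_u plus logistic noise of density (b/4) sech²(bx/2).

### Two subroutines

Both run in rounds s = 0,…,j. Given a rate β, round s uses

$$m_s=2^{j-s},\qquad b_s=10(s+2)^3\beta .$$

- **Collect(j,β).** In round s, apply Draw with parameters m_s, b_s to the patterns not yet drawn in this call, with scores c_u. Return all patterns drawn. There are min(N, 2^{j+2}−2) of them.
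- **Measure(P,j,g)**, for a set P of at most 2^j patterns. Put β = 1/g and start with estimates ĉ_u = 0. In round s, apply Draw with parameters m_s, b_s to the pairs (u,±), u ∈ P, with scores ±(c_u − ĉ_u). For each pattern u occurring in the drawn set, replace ĉ_u by Read(u,b_s).

### The three parts

Let a = ε/78 and ε_0 = a/C_0, where C_0 is a large absolute constant. Each part is one call to Screen with parameter a.

**Part 1: the ranking.** Let L = ⌊log₂N⌋. For levels j = 1,…,L put

$$t_j=L-j+3,\qquad g_j=2^jt_j/\varepsilon_0 .$$

Note that g_{j+1} ≥ 1.5 g_j. Call a vector (α_1,…,α_L) of positive integers *admissible* if Σ_{i≥j} α_i ≤ 5t_j for every j.

The first stage picks an admissible α uniformly at random. There is then one stage for each level j. It computes A_j = Collect(j, α_j/g_j) and the estimates ĉ_{j,·} = Measure(A_j, j+2, g_j). Note that A_L = U.

The transcript determines a ranking, in decreasing order of

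$$\mathrm{key}(u)=\max_{j:\,u\in A_j}(\hat c_{j,u}-2g_j).$$

Let j(k) be the first level with 2^j ≥ k, or L if there is none. A transcript is good if every prefix k is sound and complete with tolerance 10g_{j(k)}. Take p_0 = 2^{−6L−10}.

Release the first K patterns. Let P_j be the set of released patterns whose positions lie in [2^j, 2^{j+1}). Only nonempty P_j are considered below.

**Part 2: counts near the top.** There is a single stage. For each j with 2^j ≤ ln n, add to the counts of P_j a noise vector z with density proportional to exp(−ε_j‖z‖), where ε_j = 2^j/(156η_{2^j}). This is the noise of [SU16]. A transcript is good if the error on each P_j is at most 12·2^j/ε_j. Take p_0 = 1/2.

**Part 3: the other counts.** For each j with ln n < 2^j ≤ n, in increasing order, one stage runs Measure(P_j, j, 2^j/ε_0). A transcript is good if the error on each P_j is at most 2^{j+1}/ε_0. Take p_0 = 1/(2n). For blocks with 2^j > n, report 0.

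## 9. Analysis (Privacy)

**Theorem 1.** *The three parts together are ε-differentially private.*

*Proof.* By the triangle inequality, changing one record changes W(y,T) by a factor of at most e^{13a}. The same holds for its integral. That integral is finite because there are finitely many data sets, and Section 10 shows that it is positive. Each call to Screen is therefore 26a-private, and 3·26a = ε. ∎

## 10. Analysis (Performance)

**Theorem 2 (Utility).** *Let ε ≤ 1 and n ≤ exp(√N). Let (η_k) be positive and nondecreasing, with*

$$\max_k \frac{k}{\eta_k}+\sum_{k\le\ln n}\frac1{\eta_k}\le\varepsilon .$$

*For every T and every ρ ∈ (0,1), with probability at least 1−ρ, every prefix k is useful with tolerances*

$$O\!\left(\frac{k\ln(eN/k)+\ln(1/\rho)}{\varepsilon}\right)\quad\text{and}\quad O\!\left(\eta_k+\frac{\ln(1/\rho)}{\varepsilon}\right).$$

*The precision bound holds without the restriction n ≤ exp(√N).*

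For example, η_k = 2(k + ln n)/ε satisfies the hypothesis. Parts 2 and 3 do not depend on how the list was chosen, so the precision bound also holds for any fixed list of counting queries.

### 10.1 Composition for a bounded number of records

**Lemma 1.** *Suppose that for every integer d ≥ 1 some cut J satisfies*

$$\Gamma_J(d)\le ad\qquad\text{and}\qquad V_J\le\frac{a^2}{ad+\Lambda}.\tag{1}$$

*Then, with probability at least 1−ρ, the output of Screen on T is good for some data set within distance D = ⌈ln(4/(p_0ρ))/a⌉ of T.*

The cut may depend on d, so the different scales need not all be paid for at the same radius.

*Proof.* Taylor's theorem gives

$$f_J(y,c+v)\ge f_J(y,c)+\langle\nabla f_J(y,c),v\rangle-V_J\|v\|^2/2 .$$

Exponentiate, and integrate over the stages after the cut. For every outcome of the first J stages, we get

$$\mathbb E\bigl[e^{\langle\nabla f_J(y,c),v\rangle}\mid y_1,\dots,y_J\bigr]\le e^{V_J\|v\|^2/2}.\tag{2}$$

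*The normalizer.* Fix a flat cut and a record x of T. Apply (2) with v = ±(2Λ/a)x, followed by Markov's inequality. Each of the two events ±⟨∇f_J,x⟩ > 2a has probability at most e^{−2Λ}. So the transcript fails to be calm with probability at most 2n(r+1)e^{−2Λ} ≤ p_0/2. Hence

$$\int W(y,T)\,dy\ \ge\ \int w(y,T)\,dy\ \ge\ p_0/2 .$$

*Nearby data sets.* Define

$$I(d)=\int\max_{\mathrm{dist}(T,T')\le d}w(y,T')\,dy .$$

We show that I(d) ≤ e^{6ad}. Take the cut J from (1), which is flat. Write f(·) = f_J(y,·), V = V_J and m = m_J(y,T).

Let dist(T,T′) ≤ d and w(y,T′) > 0, and put c′ = c(T′). Let c° be the sum of the records on which T and T′ agree. Then c′ − c° is a sum of at most d records of T′, and y is calm for T′. Expanding f at c′ gives

$$f(c')\le f(c^\circ)+2ad+Vd^2/2 .$$

Likewise, c − c° is a sum of at most d records of T. Expanding f at c gives

$$f(c^\circ)\le f(c)+dm+Vd^2/2 .$$

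Since Vd² ≤ ad, we obtain f(c′) ≤ f(c) + 3ad + dm. The right side does not depend on T′.

Put θ = d + Λ/a, so that Vθ ≤ a. Jensen's inequality and (2) give

$$\mathbb E[e^{dm}\mid y_1,\dots,y_J]\le\bigl(2n\,e^{V\theta^2/2}\bigr)^{d/\theta}\le e^{3ad/2},$$

where we used ln(2n) ≤ Λ. Because ‖c′−c‖ ≤ d, maximizing and integrating the density of the first J stages costs a factor of at most e^{Γ_J(d)} ≤ e^{ad}. Thus I(d) ≤ e^{(3+3/2+1)ad} ≤ e^{6ad}.

*The tail.* Suppose the output is good for no data set within distance D. Then the maximum defining W is attained at a larger distance. Group those distances into the intervals (2^iD, 2^{i+1}D]. The probability of this event is at most

$$\frac2{p_0}\sum_{i\ge0}e^{-13a2^iD}\,I(2^{i+1}D)\le\frac2{p_0}\sum_{i\ge0}e^{-a2^iD}\le\frac4{p_0}e^{-aD}\le\rho .\qquad∎$$

### 10.2 Spread and curvature of the subroutines

**Lemma 2.** *The subroutines satisfy the following bounds.*

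| | Curvature | Spread at radius d |
|---|---|---|
| Collect(j,β), 1 ≤ j ≤ L | O(2^jβ²) | O(2^j min(βd, t_j)) |
| Measure(P,j,g) | O(2^j/g²) | O(2^j ln(1+d/g)) |

*Proof.* For Draw, the second derivative of the log-probability in direction v is −b² Var(Σ_{z∈S} v_z), where |v_z| ≤ ‖v‖.

The membership indicators of two distinct candidates have nonpositive covariance. With i = |S|, this is Newton's inequality e_{i−2}e_i ≤ e_{i−1}² for the elementary symmetric polynomials in the weights of the other candidates. Since |S| is fixed, each row of the covariance matrix sums to zero. Its absolute entries therefore sum to twice its trace, which is at most 4m. So Draw has curvature at most 4mb².

A shift of norm at most d multiplies any probability by at most e^{4mbd}. The spread of Draw is thus at most 4mbd. It is also at most the logarithm of the number of outcomes. In round s, that logarithm is at most 2m_s(t_j+s) for Collect, and at most 2m_s(1+s) for Measure.

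Direct calculation shows that Read has curvature b²/2 and spread ln(1+bd/2).

Now sum over the rounds. Use the convergence of Σ_s 2^{−s}(s+2)^6, together with min(x,1) ≤ 2 ln(1+x) and ln(1+λx) ≤ λ ln(1+x) for λ ≥ 1. ∎

### 10.3 The procedures are good often enough

**Lemma 3 (One round).** *Let H ⊆ G ⊆ 𝒞 and θ > 0. Suppose that, after a common rescaling, the weights exp(b·score) are at least 1 on H and total at most pθ outside G. Then, except with probability 2p, the set S = Draw(𝒞,m,b) satisfies |S∩G| ≥ m or |H∖S| < θ.*

*Proof.* If |𝒞| ≤ 2m, then H∖S is empty. Otherwise, take z ∈ S∖G and z′ ∈ H∖S. The probability of S is at most weight(z) times the probability of S − z + z′. Summing over S, z and z′ gives

$$\mathbb E\bigl[\,|S\setminus G|\cdot|H\setminus S|\,\bigr]\le 2m\,p\theta .$$

If both conclusions fail, the product exceeds mθ. Apply Markov's inequality. ∎

In the next two proofs βg ≥ 1, and we put

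$$\tau_s=\Bigl(2-\frac1{s+1}\Bigr)g,\qquad \xi_s=e^{-10(s+2)} .$$

Then g ≤ τ_s < 2g. Both exp(−b_s(τ_{s+1}−τ_s)) and exp(−b_s g) are at most ξ_s.

**Lemma 4.** *With probability at least 0.99, Measure(P,j,g) ends with every error at most 2g.*

*Proof.* We maintain that, before round s, at most m_s errors exceed τ_s. This holds for s = 0.

Let G and H be the candidates with scores above τ_s and τ_{s+1}, respectively. Then |G| ≤ m_s. Lemma 3 applies with θ = m_s/4 and p = 8·2^sξ_s. Under either of its conclusions, fewer than m_s/4 members of H are undrawn.

Each new reading has error above g with probability at most 2ξ_s. By Markov's inequality, fewer than m_s/4 readings do, except with probability 16ξ_s.

So fewer than m_s/2 errors exceed τ_{s+1} after the round. After the last round there are none. The total failure probability is at most Σ_s 16(2^s+1)ξ_s < 0.01. ∎

We next identify a correct guess α for each data set. Put Q_l = q_{2^l} for 0 ≤ l ≤ L. Say that level j **sees** l if j ≤ l ≤ L and Q_l < Q_{j−1} − g_j. Define

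$$\alpha_j=\Bigl\lceil\,1+\sum_{l\text{ seen by }j}\frac{g_j}{g_j+Q_j-Q_l}\Bigr\rceil .$$

**Lemma 5.** *This α is admissible. For each level j, with probability at least 0.99, the set A_j = Collect(j, α_j/g_j) satisfies both of the following.*

*(a) It contains at least 2^j patterns of count at least Q_j − 3g_j.*

*(b) If level j sees j, it contains every pattern of count above Q_j + 2g_j.*

*Proof.* Fix an index l that is seen, and let i be the last level that sees it. For j < i we have Q_j − Q_l ≥ Q_{i−1} − Q_l > g_i. The total contribution of l to all the sums is therefore at most Σ_{j≤i} g_j/g_i ≤ 3. The levels from j onward see only indices l ≥ j. Hence Σ_{i≥j} α_i ≤ (2+3)(L−j+1) ≤ 5t_j, and α is admissible.

Now fix j, and write q = Q_j, g = g_j and β = α_j/g. Let l* be the first index seen by j, or L+1 if there is none. Every l with l* ≤ l ≤ L is seen, so

$$\beta(g+q-Q_l)\ge l-l^*+1 .$$

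Grouping patterns by their true ranks gives

$$\sum_{u:\,c_u\le q}e^{-2\beta(g+q-c_u)}\le 2^{l^*}+\sum_{l\ge l^*}2^le^{-2(l-l^*+1)}\le2^{l^*+1}.\tag{3}$$

*(a)* Let H_0 = {u : c_u ≥ q−g}, G_0 = {u : c_u ≥ q−3g} and M = |H_0|. Clearly M ≥ 2^j. If l* > j, then l*−1 is not seen, so Q_{l*−1} ≥ q−g. In all cases, therefore, M ≥ 2^{l*−1}.

For x = q−c_u > 3g we have x−g ≥ (x+g)/4 + g. Consequently

$$e^{-b_s(x-g)}\le\xi_s\,e^{-2\beta(x+g)} .$$

Rescale the weights so that count q−g has weight 1. By (3), the total weight outside G_0 is at most 4Mξ_s.

We maintain that at least 2^j − m_s members of G_0 have been drawn before round s. Apply Lemma 3 to the undrawn parts of H_0 and G_0, with θ = M2^{−s−1} and p = 8·2^sξ_s. Either m_s more members of G_0 are drawn, or the total drawn from H_0 exceeds M − θ ≥ 2^j − m_s/2. Both outcomes preserve the invariant. After the last round, integrality gives (a).

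*(b)* Here l* = j. We maintain that at most m_s undrawn patterns have count above q+τ_s before round s. This holds initially, since fewer than 2^j counts exceed q.

Let G and H be the undrawn patterns with counts above q+τ_s and q+τ_{s+1}. Rescale so that count q+τ_{s+1} has weight 1. Counts in (q, q+τ_s] contribute weight at most 2^jξ_s. By (3), counts at most q contribute at most 2^{j+1}ξ_s. Lemma 3, with θ = m_s/2 and p = 6·2^sξ_s, leaves fewer than m_s/2 members of H undrawn. After the last round none remain.

The total failure probability is at most Σ_s 28·2^sξ_s < 0.01. ∎

**Lemma 6.** *The procedure of Part 1 produces a good transcript with probability at least 2^{−6L−10}.*

*Proof.* An admissible vector is determined by its set of partial sums, so there are at most 2^{5t_1} = 2^{5L+10} of them. Given the guess from Lemma 5, the conclusions of Lemmas 4 and 5 hold at all levels with probability at least 2^{−L}. Assume that they do.

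Let B_j = A_1 ∪ … ∪ A_j. Then key(u) ≤ c_u for all u, and key(u) ≥ c_u − 4g_j for u ∈ B_j.

We claim that B_j contains every pattern of count above Q_j + 3g_j. If level j sees j, this follows from Lemma 5(b). Otherwise, such a count exceeds Q_{j−1} + 2g_j. That is impossible for j = 1. For j > 1, use 2g_j ≥ 3g_{j−1} and induction.

Fix k and let j = j(k). Then B_j has two properties:

- it contains at least k patterns of count at least q_k − 6g_j;
- it contains all patterns of count above q_k + 3g_j.

For k > 2^L, both hold because B_L = U. For k ≤ 2^j, the second follows from the claim. The first follows from the claim if q_k > Q_j + 3g_j, and from Lemma 5(a) otherwise.

The k-th largest key is thus at least q_k − 10g_j, which gives soundness. A pattern of count above q_k + 4g_j has key above q_k, and fewer than k patterns have such a key. This gives completeness. ∎

### 10.4 Proof of Theorem 2

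For Parts 1 and 3, we find for each d a cut with

$$\text{spread }O(\varepsilon_0d)\text{ before it},\qquad\text{curvature }O\!\left(\frac{\varepsilon_0^2}{\varepsilon_0d+\Lambda}\right)\text{ after it}.\tag{4}$$

The constants in (4) do not depend on C_0. Hence (4) implies (1) once C_0 is large enough.

**Part 1.** Here Λ = O(ln n + ln N) = O(√N). The guess does not depend on the data, so it suffices to prove (4) for every admissible α, with a cut that does not depend on α.

By Lemma 2 and α_j ≤ 5t_j, level j has curvature O(ε_0²/2^j). Since ln(1+x) ≤ min(x,√x), its spread is

$$O\Bigl(\min\bigl\{\varepsilon_0d\,\alpha_j/t_j,\ \ 2^jt_j+\sqrt{2^j\varepsilon_0d}\,\bigr\}\Bigr).\tag{5}$$

Cut after level J = min(L, ⌈log₂(ε_0d+Λ)⌉). The curvature bound in (4) follows by summing a geometric series, which is empty if J = L. For the spread there are two cases.

- *Case ε_0d ≤ Λ.* Then J ≤ L/2 + O(1), so t_J = Ω(t_1). Therefore Σ_{j≤J} α_j/t_j ≤ 5t_1/t_J = O(1), and the first bound in (5) suffices.
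- *Case ε_0d > Λ.* Then 2^J ≤ 4ε_0d.
  - The levels with J − t_J ≤ j ≤ J have t_J ≤ t_j ≤ 2t_J. By admissibility, their ratios α_j/t_j sum to at most 10. Use the first bound in (5) for them.
  - Every earlier level has the form j = J−i with i > t_J, so t_j ≤ 2i. The second bounds in (5) sum to O(2^J + √(2^Jε_0d)) = O(ε_0d).

By Lemmas 1 and 6, with probability at least 1−ρ/3, the ranking is good for a data set at distance D = O(ln(N/ρ)/ε). On T, prefix k is then sound and complete with tolerance 10g_{j(k)} + 2D. This is the stated bound, since g_{j(k)} = O(k ln(eN/k)/ε) and ln N ≤ k ln(eN/k).

**Part 2.** The norm of the noise on P_j has a Gamma distribution with shape |P_j| ≤ 2^j and rate ε_j. It exceeds 12·2^j/ε_j with probability at most (2e^{−6})^{2^j}. So p_0 = 1/2 is valid.

By monotonicity, Σ_j ε_j ≤ (2/156) Σ_{k≤ln n} 1/η_k ≤ a. The cut after the only stage therefore satisfies (1). By Lemma 1, with probability at least 1−ρ/3, each position k covered by this part has error O(η_k + ln(e/ρ)/ε). Finally, 1/ε ≤ η_k.

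**Part 3.** There are at most log₂n + 1 stages. So p_0 = 1/(2n) is valid by Lemma 4, and Λ = O(ln n).

Cut after the blocks with 2^j ≤ ε_0d. Their total spread is O(Σ_j √(2^jε_0d)) = O(ε_0d). The remaining blocks have 2^j > max(ε_0d, ln n), and block j has curvature O(ε_0²/2^j). This proves (4).

By Lemma 1, with probability at least 1−ρ/3, each position k in these blocks has error O((k + ln n + ln(1/ρ))/ε). This is the stated bound, because ln n < k ≤ εη_k. In the blocks that report 0, the error is at most n < k ≤ η_k.

A union bound over the three parts completes the proof. ∎

## 11. Analysis (Lower bounds)

**Theorem 3.** *Let n exceed an absolute constant, and let every vector in {0,1}^U be a possible record. Consider a profile with K ≤ √n and all tolerances in [1,√n]. Suppose an ε-differentially private algorithm meets it with probability at least 3/4 on every data set of size n. Then*

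$$\max_k\frac{k\ln(eN/k)}{\gamma_k}+\max_k\frac k{\eta_k}+\sum_{k\le\ln n}\frac1{\eta_k}=O(\varepsilon).\tag{6}$$

*If the algorithm is count-based, then also*

$$\sum_{k\le K}\Bigl(\frac1{\gamma_k}+\frac1{\eta_k}\Bigr)=O(\varepsilon).\tag{7}$$

Suppose in addition that n ≤ exp(√N) and that the left side of (6) is below a small absolute constant. Then Theorems 1–3 show that this left side is, up to constants, the least ε at which the profile can be met.

*Proof.* Data sets are padded to size n with empty records.

**Step 1: packing.** This step is standard. Let k ≤ N/2 and g = ⌊γ_k⌋+1. On g copies of a k-set S, soundness forces prefix k to equal S. All these data sets are within distance g of the empty one, so

$$\tfrac34\binom Nk\le e^{\varepsilon g}.$$

This bounds the first term of (6) for k ≤ N/2. Monotonicity handles k > N/2.

Next fix any k ≤ K. Take ⌊γ_k⌋+1 copies of a fixed k-set, and g′ = ⌊2η_k⌋+1 copies of an arbitrary subset of it. A useful prefix reveals that subset. Hence (3/4)2^k ≤ e^{εg′}, which bounds the second term.

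**Step 2: hard instances.** Let h = ⌊log₂K⌋ when proving (7), and h = ⌊log₂ min(K, (ln n)/10)⌋ when proving (6). If h < 2, then K ≤ 3 and Step 1 already suffices.

Choose disjoint blocks of patterns U_1,…,U_h, with |U_1| = 2 and |U_j| = 2^{j−1} for j ≥ 2. For j ≥ 2 put

$$\nu_j=\lfloor\min(\gamma_{2^j},\,2\eta_{2^j})\rfloor+1,\qquad\text{and let }\sigma=\nu_2 .$$

Let 𝒳 be the set of integer vectors x with 0 ≤ x_u < 100ν_j on U_j for j ≥ 2, and x_u = 0 elsewhere. Let the offset vector o equal (h+1−j)⌈300√n⌉ on U_j, and zero outside the blocks. The entries of o+x are O(√n log n).

Consider a data set whose counts are o + x plus a constant vector, where x ∈ 𝒳. The counts of each block differ by more than γ_K from all counts outside it. A list that meets the profile therefore places U_j in positions (2^{j−1}, 2^j] for each j ≥ 2.

From the list, extract a half Y_j of each such block:

- If γ_{2^j} ≤ 2η_{2^j}, take the half listed first.
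- Otherwise, take the half with the largest reported counts.

If the block is not fully listed, take a fixed half. Let med_j(x) be the 2^{j−2}-th largest entry of x on U_j. When the profile is met,

$$x_u>\mathrm{med}_j(x)-\nu_j\qquad\text{for all }u\in Y_j .\tag{8}$$

In the first case this is soundness of prefix 3·2^{j−2}. In the second, a chosen pattern below med_j(x) was reported at least as high as some unchosen pattern at or above med_j(x), so precision gives (8).

Let Y be the union of the Y_j, and let 𝒴 be the set of all possible unions of halves. Write 1_y for the indicator vector of y ∈ 𝒴.

**Step 3: shifting along the output.** We construct randomized maps F, F′ from 𝒳 to 𝒴. The value F(x) will be distributed as Y on a random data set with counts o + x plus a constant vector. For every x, the maps will satisfy

$$\Pr[x\ge\sigma\text{ on }F(x)]\le e^{\varepsilon\sigma}\sum_{y:\ x\ge\sigma\text{ on }y}\Pr[F'(x-\sigma1_y)=y]+0.05 .\tag{9}$$

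To *realize* a nonnegative integer vector v, use records numbered 1, 2, …, where record i contains u exactly when v_u ≥ i.

*Count-based algorithms.* Let F(x) and F′(x) both be distributed as Y on counts o+x. Given y, realize o+x−σ1_y, and append either σ copies of 1_y or σ empty records. These two data sets are at distance σ, so (9) holds term by term.

*Arbitrary algorithms.* The algorithm might notice the appended records, so we hide them among decoys. Here |𝒴| ≤ 2^{2^h} ≤ n^{0.07}. Put R = 100|𝒴|³, and draw z_1,…,z_R independently and uniformly from {1_y : y ∈ 𝒴}. Form a data set from σ copies of each z_i, followed by records that realize

$$v=o+x+\sigma\sum_{i=1}^R(\mathbf 1-z_i).$$

This uses O(√n log n) + 2σR ≤ n records. Its counts are o + x + σR·**1**. Let F(x) be the resulting Y.

The z_i are independent, so their mutual informations with Y sum to at most ln|𝒴|. Choose i uniformly from {1,…,R}. By the inequalities of Pinsker and Jensen, the law of (z_i,Y) is within total variation distance √(ln|𝒴|/(2R)) ≤ 0.05/|𝒴| of the product of its marginals. Hence

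$$\Pr[z_i=1_Y\text{ and }x\ge\sigma\text{ on }Y]\ \ge\ \frac{\Pr[x\ge\sigma\text{ on }F(x)]-0.05}{|\mathcal Y|}.\tag{10}$$

Now replace the σ copies of z_i by empty records. We have

$$v=o+(x-\sigma z_i)+\sigma\mathbf 1+\sigma\sum_{i'\ne i}(\mathbf 1-z_{i'}).$$

So the modified data set is determined by i, the other decoys, and x′ = x − σz_i. For x′ ∈ 𝒳, let F′(x′) be the value of Y on the data set built in this way, with i and the other decoys random.

Condition on z_i = 1_y and apply privacy at distance σ. The left side of (10) is at most

$$\frac{e^{\varepsilon\sigma}}{|\mathcal Y|}\sum_{y:\ x\ge\sigma\text{ on }y}\Pr[F'(x-\sigma1_y)=y].$$

This proves (9).

**Step 4: averaging.** Let μ be the product distribution on 𝒳 under which a coordinate in U_j, for j ≥ 2, has mass proportional to exp(−x_u/(100ν_j)).

Such a coordinate is below 2ν_j with probability at most 2e/100 < 0.055. In a block of size m, the probability that med_j(x) < 2ν_j is therefore at most 2^m(0.055)^{m/2+1}. Over all blocks, these bounds sum to less than 0.02. By (8) and ν_j ≥ σ, the left side of (9) has μ-average at least 0.98·0.75 > 0.7.

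Put λ = Σ_{j=2}^h 2^{j−2}/(100ν_j). Whenever x ≥ σ on y, we have μ(x) = e^{−σλ}μ(x−σ1_y). Substituting x′ = x−σ1_y, the μ-average of the sum in (9) is at most

$$e^{-\sigma\lambda}\sum_{x'\in\mathcal X}\mu(x')\sum_{y\in\mathcal Y}\Pr[F'(x')=y]=e^{-\sigma\lambda}.$$

Thus 0.65 ≤ e^{σ(ε−λ)}, and so λ ≤ ε + 1/σ. Step 1 gives 1/σ = O(ε), whence λ = O(ε).

For k ≥ 2^j we have 1/γ_k + 1/η_k ≤ 5/ν_j. Using Step 1 for k ≤ 3, we conclude that

$$\sum_{k<2^{h+1}}\Bigl(\frac1{\gamma_k}+\frac1{\eta_k}\Bigr)=O(\varepsilon).$$

In the count-based case this is (7). In the general case, any remaining k ≤ ln n exceeds (ln n)/10. Step 1 gives 1/η_k = O(ε/k), so these terms total O(ε). This proves (6). ∎

## 12. Conclusion

- **This work**, within the parameter ranges of Theorems 2 and 3:
  - One private list is within a constant factor of the optimal selection error for every k ≤ N/2 in the list, simultaneously.
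  - The cost of precision adds up over the first ln n positions. Beyond them, only the hardest single prefix matters.
  - No count-based algorithm achieves this. In particular, no choice of noise in score perturbation or exponential sampling does.
- **Open problems:**
  - Can record screening be done in polynomial time?
  - What are the optimal profiles for itemsets of a fixed length ℓ ≥ 2, where not every set of patterns is a possible record?
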